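\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bA}{\mathbf A}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
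\newcommand{\cX}{\mathcal X}
\newcommand{\fF}{\mathfrak F}
\newcommand{\Tt}{\widetilde T}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\title{\textsf{How small can a primal-dual splitting be?\\
Singular values, subdifferentials,\\ and the reduced Chambolle-Pock operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chambolle-Pock operator for $0\in Ax+L^*BLx$ can be reduced to the primal space when $L^*$ is a scaled isometry. We determine how much reduction is possible for an arbitrary nonzero $m\times n$ matrix $L$. The least state dimension of a convergent splitting with fixed linear coefficients that evaluates each resolvent once is $n+m-\mu$, where $\mu$ is the largest multiplicity of a nonzero singular value of $L$. Paramonotonicity does not lower this number. For subdifferentials it drops to $n+m-\rank L$, which a new algorithm attains. Thus, for a generic square matrix, convex optimization needs $n$ variables while monotone inclusions need $2n-1$. Over complex scalars, and for splittings without redundant fixed points, we show that no number of additional resolvent evaluations closes the gap.
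\end{abstract}

\section{Introduction}

Unless we say otherwise,
\begin{equation}
\text{$X$ and $Y$ are real Hilbert spaces of finite dimensions $n$ and $m$, and $L\colon X\to Y$ is linear and nonzero.}
\end{equation}
We write
\begin{equation}
r:=\rank L
\quad\text{and}\quad
\mu:=\max_{s>0}\,\dim\ker(L^*L-s^2\Id),
\end{equation}
so that $1\le\mu\le r$. Given maximally monotone operators $A$ on $X$ and $B$ on $Y$, we wish to
\begin{equation}\label{e:p}
\text{find $x\in X$ with } 0\in Ax+L^*BLx.
\end{equation}
The duality of Eckstein and Ferris \cite{EF}, Pennanen \cite{Pen}, and Robinson \cite{Rob} pairs the triple $(A,L,B)$ with $(B^{-1},-L^*,A^{-1})$. The solution sets $Z$ and $K$ of the two problems are the projections onto $X$ and $Y$ of the set of saddle points $\bS:=\zer\bA$, where, on $\cX:=X\times Y$,
\begin{equation}
\bA:=(A\times B^{-1})+\bL
\quad\text{and}\quad
\bL:=\begin{bmatrix}0&L^*\\-L&0\end{bmatrix}.
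\end{equation}

Bauschke, Moursi, and Singh \cite{BMS} proved that $\bS$ is the rectangle $Z\times K$ when $A$ and $B$ are paramonotone. They applied this to the Chambolle-Pock operator \cite{CP} in the reduced form of Bredies, Chenchene, Lorenz, and Naldi \cite{BCLN} (see also \cite{BAR}):
\begin{equation}\label{e:CP}
\Tt=C_0^*(\bA+C_0C_0^*)^{-1}C_0,
\quad\text{where}\quad
C_0C_0^*=\begin{bmatrix}\sigma^{-1}\Id&-L^*\\-L&\tau^{-1}\Id\end{bmatrix}
\quad\text{and}\quad \sigma\tau\|L\|^2\le1.
\end{equation}
Their most explicit formulas concern the scaled isometry case $\sigma\tau LL^*=\Id_Y$, in which $\Tt$ acts on $X$. For a generic $L$, however, \eqref{e:CP} saves at most one of the $n+m$ variables. We ask whether another method can save more, and whether paramonotonicity or the presence of an objective function helps it to do so.

We use Ryu's model \cite{Ryu}, with matrices in place of scalar coefficients.

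\begin{definition}
A \emph{splitting} for $L$ consists of a finite-dimensional vector space $W$ and a fixed finite list of instructions that computes, from $w\in W$, a new state $Tw\in W$ and an output $Rw\in\cX$. Each instruction applies a linear map to vectors already available, or evaluates $J_{\sigma A}$ or $J_{\tau B^{-1}}$ with some positive step size. The linear maps and step sizes may depend on $L$ in any way, but not on $A$ and $B$. The splitting \emph{solves} a class of pairs $(A,B)$ if, for every pair in the class,
\begin{enumerate}[(a),nosep]
\item $R(\Fix T)\subseteq\bS$, and
\item $(T^kw)_{k\in\mathbb N}$ converges for every $w\in W$, provided that $Z\ne\varnothing$.
\end{enumerate}
Its \emph{dimension} is $\dim W$. It is \emph{frugal} if it evaluates exactly one resolvent of each operator, and \emph{faithful} if $R$ is always injective on $\Fix T$.
\end{definition}

Resolvents of $A^{-1}$ and $B$ are available in this model through the inverse resolvent identity.

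\begin{theorem}\label{t:main}
The least dimension of a frugal splitting for $L$ is
\begin{enumerate}[(i),nosep]
\item $n+m-\mu$, if it has to solve all pairs of maximally monotone operators;
\item $n+m-\mu$, if it has to solve only those pairs in which both operators are paramonotone;
\item $n+m-r$, if it has to solve only pairs of subdifferentials of proper lower semicontinuous convex functions.
\end{enumerate}
\end{theorem}

\begin{example}
If $L$ is invertible with distinct singular values, then the answers are $2n-1$, $2n-1$, and $n$. For the $(n-1)\times n$ matrix of first differences, they are $2n-2$, $2n-2$, and $n$. In both cases the reduced Chambolle-Pock operator with $\sigma\tau\|L\|^2=1$ has optimal dimension for monotone inclusions, and almost twice the optimal dimension for convex optimization.
\end{example}

Three further results accompany Theorem~\ref{t:main}:
\begin{itemize}
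\item The algorithm attaining (iii) converges weakly in arbitrary Hilbert spaces if $\ran L$ is closed, and it needs only one of the operators to be a subdifferential (Theorem~\ref{t:convex}).
\item A frugal splitting on $X$ for paramonotone operators exists only in the scaled isometry case. If $r\ge2$, it must then be a relaxation of $\Tt$ (Theorem~\ref{t:unique}).
\item Over complex scalars, the bound $n+m-\mu$ holds for faithful splittings that evaluate $J_{\sigma A}$ and $J_{\tau B^{-1}}$ any number of times. If every evaluation may have its own step size, then at least a quarter of the gap $r-\mu$ remains (Theorem~\ref{t:many}).
\end{itemize}

The study of minimal dimension, or \emph{minimal lifting}, began with Ryu \cite{Ryu}, who characterized the Douglas-Rachford method and used rotations to exclude unequal step sizes. Malitsky and Tam \cite{MT} treated sums of several operators. Morin, Banert, and Giselsson \cite{MBG} expressed minimal lifting as the rank of a preconditioner, and Section~\ref{s:normal} adapts their representation. Arag\'on-Artacho, Bo\c t, and Torregrosa-Bel\'en \cite{ABT} counted the copies of $X$ needed for composite inclusions when one copy of each dual space is granted. They also pointed out an error in an earlier proposal for reducing such problems \cite{BA}. These lower bounds come from the requirement that fixed points encode solutions. In our setting that requirement gives $n+m-r$; the additional $r-\mu$ dimensions are forced by convergence. Closest to our algorithm is the work of Nilsson, \AA kerman, and Giselsson \cite{NAG}, who showed that Douglas-Rachford splitting tolerates unequal step sizes when one operator is a subdifferential. They have $L=\Id$, where $\mu=r$ and there is no difference in dimension.

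Section~\ref{s:normal} gives a normal form for frugal splittings. Parts (i) and (ii) of Theorem~\ref{t:main} are proved in Section~\ref{s:para}, and part (iii) in Section~\ref{s:subdiff}. Section~\ref{s:iso} treats scaled isometries, and Section~\ref{s:many} drops frugality. For standard facts on monotone operators we refer to \cite{BC}. We write $\sym M:=\frac12(M+M^*)$, and $P_V$ for the orthogonal projector onto $V$.

\section{Frugal splittings in normal form}\label{s:normal}

\begin{proposition}\label{p:normal}
Suppose that a frugal splitting solves all pairs of gradients of strongly convex quadratic functions. After restricting $T$ to an invariant subspace, and possibly passing to the dual problem, we have
\begin{equation}\label{e:normal}
Tw=Ew+Fu,\qquad u=(\bA+\bM)^{-1}Cw,\qquad
\bM=\begin{bmatrix}\sigma^{-1}\Id&-L^*\\ \Gamma&\tau^{-1}\Id\end{bmatrix},
\end{equation}
where $C,E,F,\Gamma$ are linear, $\Id-E$ is invertible, and $\bM=C(\Id-E)^{-1}F$.
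\end{proposition}

\begin{proof}
Let $u=(x,y)$ collect the values returned by the two resolvents. Then $Tw=Ew+Fu$, and $Rw$ is also linear in $(w,u)$. If $A$ is treated first, we can write
\[
x=J_{\sigma A}(\sigma C_1w),\qquad y=J_{\tau B^{-1}}\big(\tau C_2w+\tau(L-\Gamma)x\big),
\]
which is \eqref{e:normal}. In the other order we obtain the same formula, with $\Gamma$ and $L$ as the upper right and lower left blocks of $\bM$. In either case we claim that, for all $(w,u)\in W\times\cX$,
\begin{equation}\label{e:consistent}
w=Ew+Fu\quad\Rightarrow\quad Cw=\bM u.
\end{equation}
Take such a pair and set $e=(e_1,e_2):=Cw-\bM u$. For every symmetric positive definite $\bP=\diag(P_1,P_2)$, our class contains a problem with
\begin{equation}\label{e:test}
\bA v=e+(\bP+\bL)(v-u).
\end{equation}
For this problem, $w$ is a fixed point at which the resolvents return $u$, and the only saddle point is $u-(\bP+\bL)^{-1}e$. Since $Rw$ does not depend on $\bP$, neither does the first component of $(\bP+\bL)^{-1}e$. Taking $\bP=t\Id$ with $t\to\infty$ shows that this component is zero. Hence $e_1=L^*P_2^{-1}e_2$ for all $P_2\succ0$, and scaling $P_2$ gives $e_1=0$. If $e_2\neq0$, then the vectors $P_2^{-1}e_2$ fill an open half-space, which contradicts $L\ne0$. This proves \eqref{e:consistent}.

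Consequently $u\in\bS$ at every fixed point, and we may use $u$ as the output. Passing to the dual problem only exchanges the factors of $\cX$, so we may assume that $A$ is treated first.

Now let $u\in\cX$ be arbitrary and consider \eqref{e:test} with $e=0$. The iterates converge to a fixed point $w$, at which the resolvents must return the only saddle point $u$. Thus $\ran F\subseteq\ran(\Id-E)$, and $\ran(\Id-E)$ is invariant under $T$ for all $(A,B)$. Restrict $T$ to this subspace, and repeat until $\Id-E$ is surjective. Finally, apply \eqref{e:consistent} with $w=(\Id-E)^{-1}Fu$.
\end{proof}

The proof used only the first component of $Rw$. Hence Theorem~\ref{t:main} is unchanged if, as in \cite{Ryu}, only a primal solution is requested.

For a splitting in normal form, we set
\begin{equation}\label{e:H}
\Phi:=(\Id-E)^{-1}F,\qquad \Lambda:=C(\Id-E)^{-1},\qquad \bH:=\Lambda\Phi;
\qquad\text{thus}\quad \bM=C\Phi=\Lambda F.
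\end{equation}

\begin{corollary}\label{c:rank}
In the setting of Proposition~\ref{p:normal}, $\dim W\ge\rank\bM\ge n+m-r$.
\end{corollary}

\begin{proof}
The operator $\bM$ factors through $W$. If $\bM(x,y)=0$, then $x\in\ran L^*$ and $y=-\tau\Gamma x$. So $\dim\ker\bM\le r$.
\end{proof}

\section{Paramonotonicity does not save memory}\label{s:para}

Set
\begin{equation}
\bQ:=\begin{bmatrix}0&L^*\\L&0\end{bmatrix},\qquad\text{so that}\quad\ker\bQ=\ker L\times\ker L^*.
\end{equation}
A vector $u$ is \emph{isotropic} if $\scal{u}{\bQ u}=0$, and a subspace is isotropic if all its vectors are. By \cite[Proposition~2.3]{BMS}, the difference of two saddle points is isotropic. We shall test a splitting on small perturbations of problems that have an isotropic line or plane of saddle points.

We call a splitting in normal form \emph{stable} if $T$ has spectral radius at most $1$ whenever $A$ and $B$ are linear and strongly monotone. Such operators are paramonotone, so a splitting that solves all paramonotone pairs is stable.

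\begin{lemma}\label{l:unstable}
Consider a stable splitting. Let $U\colon\RR^j\to\cX$ be linear, with $U^*\bQ U=0$ and $\bQ U$ injective. If $\Sigma\in\RR^{j\times j}$ satisfies $\sym(U^*\bH U\Sigma)\prec0$, then $\tr\Sigma\le0$.
\end{lemma}

\begin{proof}
For $(V,\varepsilon)$ near $(U,0)$, the equation
\[
(\Id-E)\Xi+\varepsilon\,\Xi\Sigma=FV
\]
has a unique solution $\Xi\colon\RR^j\to W$. It depends smoothly on $(V,\varepsilon)$ and equals $\Phi U$ at $(U,0)$. Using \eqref{e:H}, put
\[
N:=C\Xi-\bM V-\bL V=-\varepsilon\Lambda\Xi\Sigma-\bL V.
\]
Denote the components of $V$ and $N$ in $X$ and $Y$ by $V_i$ and $N_i$, and set $S_i:=\sym(V_i^*N_i)$. Because $\bL$ is skew,
\[
S_1+S_2=-\varepsilon\sym(V^*\Lambda\Xi\Sigma).
\]
At $\varepsilon=0$ we have $S_1-S_2=-V^*\bQ V$. This expression vanishes at $U$, and its derivative there maps onto the symmetric matrices since $\bQ U$ is injective. The implicit function theorem provides $V=V(\varepsilon)\to U$ with $S_1=S_2$. For small $\varepsilon>0$, both matrices are then positive definite.

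Define
\[
A_i:=N_i(N_i^*V_i)^{-1}N_i^*+P_{(\ran V_i)^\perp}\qquad(i=1,2).
\]
Then $A_iV_i=N_i$, and both summands are monotone. If $\scal{\xi}{A_i\xi}=0$, then $\xi=V_ic$ with $N_i^*V_ic=0$, and so $\xi=0$. Hence $A:=A_1$ and $B:=A_2^{-1}$ are strongly monotone. For this pair $(\bA+\bM)V=C\Xi$, and therefore
\[
T\Xi=E\Xi+FV=\Xi(\Id+\varepsilon\Sigma).
\]
The matrix $U^*\Lambda\Phi U\Sigma$ is invertible, so $\Phi U$ is injective, and so is $\Xi$ for small $\varepsilon$. If $\tr\Sigma>0$, then $T$ has an eigenvalue with real part greater than $1$, contrary to stability.
\end{proof}

\begin{theorem}\label{t:sym}
If $r\ge2$, then $\bH=\bH^*$ for every stable splitting.
\end{theorem}

\begin{proof}
Lemma~\ref{l:unstable} with $j=1$ and $\Sigma=1$ gives $\scal{u}{\bH u}\ge0$ for isotropic $u\notin\ker\bQ$. Now let $U$ be as in the lemma with $j=2$, and put $h:=U^*\bH U$. Then $\sym h\succeq0$. If $h$ were not symmetric, it would be invertible, and $h^{-1}$ would not be symmetric either. The matrices
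\[
\Sigma=h^{-1}\begin{bmatrix}-1&-t\\t&-1\end{bmatrix}\qquad(t\in\RR)
\]
would satisfy $\sym(h\Sigma)=-\Id$, while their trace would be a nonconstant affine function of $t$. This contradicts the lemma. Thus the alternating form $\Omega(u,v):=\scal{u}{(\bH-\bH^*)v}$ vanishes on every isotropic plane that meets $\ker\bQ$ trivially.

Choose $p_1,\dots,p_r\in X\times\{0\}$ and $q_1,\dots,q_r\in\{0\}\times Y$ with $\scal{p_i}{\bQ q_j}=\delta_{ij}$. Together with $\ker\bQ$, they span $\cX$. For $i\ne j$, each of the pairs
\begin{equation}\label{e:planes}
(p_i,p_j),\quad(q_i,q_j),\quad(p_i,q_j),\quad(p_i+p_j,\,q_i-q_j),\quad(p_i+q_j,\,p_j-q_i)
\end{equation}
spans such a plane. With $c_i:=\Omega(p_i,q_i)$, the last two pairs give $c_i-c_j=0$ and $c_i+c_j=0$. Hence $\Omega$ vanishes on the span of the $p_i$ and $q_i$. We may also add arbitrary elements of $\ker\bQ$ to the vectors in the first two pairs. Doing so in one argument and then in both shows that $\Omega(\ker\bQ,\cX)=0$.
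\end{proof}

\begin{remark}
The first four planes in \eqref{e:planes} are rectangles. The fifth is the graph of a rotation by a right angle, as in the example of Eckstein and Ferris with $\bS\ne Z\times K$ \cite[Example~1.1]{BMS}. It is not the saddle set of a paramonotone problem, but paramonotone problems come close enough to it to inherit the instability.
\end{remark}

\begin{corollary}\label{c:lower}
Every stable splitting has dimension at least $n+m-\mu$.
\end{corollary}

\begin{proof}
For $r=1$ this is Corollary~\ref{c:rank}. Let $r\ge2$. By Theorem~\ref{t:sym}, $\ker\bH\supseteq\ker\Phi+\ker\Lambda^*$. By \eqref{e:H}, a vector $(x,y)\in\ker\Phi\cap\ker\Lambda^*$ is annihilated by $\bM$ and by $\bM^*$. The first row of $\bM$ and the second row of $\bM^*$ give
\[
x=\sigma L^*y\quad\text{and}\quad y=\tau Lx.
\]
Thus $x=\sigma\tau L^*Lx$, and the intersection has dimension at most $\mu$. It follows that
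\[
n+m-\rank\bH\ge(n+m-\rank\Phi)+(n+m-\rank\Lambda)-\mu.
\]
Now add Sylvester's inequality $\rank\bH\ge\rank\Lambda+\rank\Phi-\dim W$.
\end{proof}

If the largest singular value has multiplicity $\mu$, then \eqref{e:CP} attains this bound. For the other singular values we use a nonsymmetric preconditioner followed by a correction step, an idea found in \cite{LP,Gis}.

\begin{proposition}\label{p:upper}
There is a faithful frugal splitting of dimension $n+m-\mu$ that solves all pairs of maximally monotone operators.
\end{proposition}

\begin{proof}
Let $s>0$ be such that $X_s:=\ker(L^*L-s^2\Id)$ has dimension $\mu$, and let $\sigma\tau s^2=1$. With $L_1:=LP_{X_s}$ and $L_2:=L-L_1$, set
\[
\bM:=\begin{bmatrix}\sigma^{-1}\Id&-L_1^*\\-L_1&\tau^{-1}\Id\end{bmatrix}
+\begin{bmatrix}0&-L_2^*\\L_2&0\end{bmatrix}.
\]
This has the shape in \eqref{e:normal}. The first summand is positive semidefinite with kernel $\{(x,\tau Lx)\mid x\in X_s\}$. The second is skew and vanishes on that kernel. Let $W$ be the orthogonal complement of the kernel. Then $\ran\bM=W$, and there is $c>0$ such that $\scal{v}{\bM v}\ge c\|\bM v\|^2$ for all $v\in\cX$. For $w\in W$, define
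\[
Rw:=u:=(\bA+\bM)^{-1}\bM w,\qquad e:=\bM(w-u)\in\bA u,\qquad Tw:=w-ce.
\]
For two states $w$ and $w'$, the monotonicity of $\bA$ yields
\[
\scal{w-w'}{e-e'}\ge\scal{(w-u)-(w'-u')}{e-e'}\ge c\|e-e'\|^2.
\]
So $\Id-T$ and $T$ are firmly nonexpansive. If $Tw=w$, then $u\in\bS$ and $w=P_Wu$. Conversely, $P_W\bS\subseteq\Fix T$. The iterates therefore converge when $Z\neq\varnothing$.
\end{proof}

Proposition~\ref{p:normal}, Corollary~\ref{c:lower}, and Proposition~\ref{p:upper} prove parts (i) and (ii) of Theorem~\ref{t:main}.

\section{The subdifferential case}\label{s:subdiff}

In this section $X$ and $Y$ may be infinite-dimensional. We assume that
\begin{equation}
\text{$L$ is continuous with closed range, and $A=\partial f$ with $f$ proper, lower semicontinuous, and convex.}
\end{equation}
The operator $B$ is any maximally monotone operator. Choose $\sigma,\tau>0$ with $\sigma\tau\|L\|^2<1$, and set
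\begin{equation}
G:=\big(\tau L^*L+\tfrac1{2\sigma}P_{\ker L}\big)^{-1},\qquad
D:=G-\sigma\Id,\qquad
P:=P_{\ker L^*}=\Id-\tau LGL^*.
\end{equation}
The operators $G$ and $D$ are bounded, self-adjoint, and strongly positive, and they commute. Let $0<\theta<2\sigma/\|D\|$. On $W:=X\times\ker L^*$, define $T(z,v):=(z^+,v^+)$ and $R(z,v):=(x,y)$ by
\begin{equation}\label{e:alg}
\begin{aligned}
x&=J_{\sigma A}z, & a&=(z-x)/\sigma, & y&=J_{\tau B^{-1}}\big(v+\tau L(x-Ga)\big),\\
z^+&=z-\theta D(a+L^*y),\quad & v^+&=Py.
\end{aligned}
\end{equation}

\begin{theorem}\label{t:convex}
The map $R$ is a bijection from $\Fix T$ onto $\bS$, with inverse $(x,y)\mapsto(x-\sigma L^*y,Py)$. If $Z\ne\varnothing$, then the iterates of $T$ converge weakly to a fixed point from every starting point, and their outputs converge weakly to the corresponding saddle point.
\end{theorem}

\begin{proof}
By \eqref{e:alg} and the identity $y=Py+\tau LGL^*y$, we have $(e_1,e_2)\in\bA(x,y)$, where
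\begin{equation}\label{e:res}
e_1:=a+L^*y\quad\text{and}\quad e_2:=\tau^{-1}(v-y)-LGa=\tau^{-1}(v-v^+)-LGe_1.
\end{equation}
At a fixed point, $e_1=0$ and $e_2=0$; hence $(x,y)\in\bS$ and $(z,v)=(x-\sigma L^*y,Py)$. Conversely, let $(\bar x,\bar y)\in\bS$, and set $\bar a:=-L^*\bar y$, $\bar z:=\bar x+\sigma\bar a$, and $\bar v:=P\bar y$. Substitution in \eqref{e:alg} shows that $(\bar z,\bar v)$ is fixed and has output $(\bar x,\bar y)$.

Consider the strongly convex function
\[
\psi(z):=\tfrac12\scal{z}{D^{-1}z}+\min_{\xi\in X}\Big(f(\xi)+\tfrac1{2\sigma}\|\xi-z\|^2\Big).
\]
The second term has the $\sigma^{-1}$-Lipschitz gradient $a$, so $D\nabla\psi(z)=z+Da=x+Ga$. Using the monotonicity of $\bA$, \eqref{e:res}, and $L^*(y-\bar y)=e_1-(a-\bar a)$, we obtain
\begin{align}
0&\le\scal{x-\bar x}{e_1}+\scal{y-\bar y}{e_2}\notag\\
&=\scal{\nabla\psi(z)-\nabla\psi(\bar z)}{De_1}-\scal{e_1}{Ge_1}+\tau^{-1}\scal{v^+-\bar v}{v-v^+}.\label{e:mono}
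\end{align}
Since $D+\sigma^{-1}D^2=\sigma^{-1}DG\preceq\sigma^{-1}\|D\|G$, the descent lemma gives
\begin{equation}\label{e:descent}
\psi(z^+)\le\psi(z)-\theta\scal{\nabla\psi(z)}{De_1}+\frac{\theta^2\|D\|}{2\sigma}\scal{e_1}{Ge_1}.
\end{equation}
Define
\[
\mathcal E(z,v):=\psi(z)-\psi(\bar z)-\scal{\nabla\psi(\bar z)}{z-\bar z}+\tfrac{\theta}{2\tau}\|v-\bar v\|^2.
\]
Adding $\theta$ times \eqref{e:mono} to \eqref{e:descent} yields
\begin{equation}
\mathcal E(z^+,v^+)\le\mathcal E(z,v)-\theta\Big(1-\frac{\theta\|D\|}{2\sigma}\Big)\scal{e_1}{Ge_1}-\frac{\theta}{2\tau}\|v^+-v\|^2.
\end{equation}
The function $\mathcal E$ is nonnegative and coercive. Along an orbit, therefore, $\mathcal E(z_k,v_k)$ converges, the states $(z_k,v_k)$ and outputs $(x_k,y_k)$ are bounded, and the residuals \eqref{e:res} tend to $0$. Moreover,
\[
(z_k,v_k)-(x_k-\sigma L^*y_k,\,Py_k)\to0.
\]
Because $\bA$ is maximally monotone, every weak sequential cluster point of the outputs lies in $\bS$. Along the same subsequence, the states converge weakly to the associated fixed point.

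Suppose that $(\bar z,\bar v)$ and $(\tilde z,\tilde v)$ both arise in this way. The difference of their functions $\mathcal E$ is continuous and affine, and it converges along the orbit. It thus takes the same value at both points, which means that
\[
\scal{\nabla\psi(\bar z)-\nabla\psi(\tilde z)}{\bar z-\tilde z}+\tfrac\theta\tau\|\bar v-\tilde v\|^2=0.
\]
The two fixed points coincide, and hence so do the two saddle points.
\end{proof}

In finite dimensions, $\dim(X\times\ker L^*)=n+m-r$. In view of Corollary~\ref{c:rank}, the proof of Theorem~\ref{t:main} is complete.

\begin{remark}
If $L$ is surjective, then \eqref{e:alg} is an iteration on $X$ and $\Fix T=\{x-\sigma L^*y\mid(x,y)\in\bS\}$. For paramonotone $B$, this is the set $Z-\sigma L^*K$ studied in \cite[Section~8]{BMS}. If $L=\Id$, then \eqref{e:alg} is the method of \cite{NAG} with step sizes $\sigma<1/\tau$, whose analysis also uses a Bregman term. In general, \eqref{e:alg} requires linear solves with $G^{-1}$, and the bound on $\theta$ deteriorates with the conditioning of $L$. We make no claim that it is faster than \eqref{e:CP}.
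\end{remark}

\begin{remark}
Let $X$ and $Y$ be finite-dimensional with $\mu<r$. Then no fixed norm makes $T$ nonexpansive for all pairs of subdifferentials, for \eqref{e:alg} or for any other frugal splitting of dimension below $n+m-\mu$ that solves this class. Indeed, a monotone set with two elements is cyclically monotone, and so it lies in the graph of a subdifferential. Nonexpansiveness would therefore extend to all maximally monotone pairs, contradicting Corollary~\ref{c:lower}. In particular, the firmly nonexpansive reduced operators of \cite{BCLN} cannot reach dimension $n+m-r$ with one evaluation of each resolvent.
\end{remark}

\section{The scaled isometry case is forced}\label{s:iso}

\begin{theorem}\label{t:unique}
A frugal splitting of dimension $n$ that solves all paramonotone pairs exists if and only if $LL^*$ is a positive multiple of $\Id_Y$. If $r\ge2$ and such a splitting treats $A$ first, then $\sigma\tau LL^*=\Id_Y$ and, after a linear change of coordinates,
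\[
T=\Id+\Theta(\Tt-\Id)\quad\text{on $X$, where }\Theta=\Theta^*\text{ and }0\prec\Theta\prec2\Id.
\]
Here $\Tt$ is given by \eqref{e:CP} with $C_0x=(x/\sqrt\sigma,-\sqrt\sigma Lx)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main}, existence is equivalent to $\mu=m$, which is the first assertion. The dimension is then minimal, so no restriction occurs in Proposition~\ref{p:normal}. Corollary~\ref{c:rank} gives $\rank\bM=n$. By \eqref{e:H}, $C$ and $\Lambda$ are injective, while $F$ and $\Phi$ are surjective. Theorem~\ref{t:sym} now yields
\[
\ker\bM=\ker\Phi=\ker\bH=\ker\Lambda^*=\ker\bM^*.
\]
This space has dimension $m$, so it equals $\{(\sigma L^*y,y)\mid y\in Y\}$. The two rows of $\bM^*$ give $\Gamma=-L$ and $\sigma\tau LL^*=\Id_Y$; thus $\bM=C_0C_0^*$. Since $\ran C=\ran C_0$, we may choose coordinates in which $C=C_0$, and then $\Phi=C_0^*$. With $\Theta:=\Id-E$, we get $F=\Theta C_0^*$ and the stated formula for $T$. The symmetry of $\bH=C_0\Theta^{-1}C_0^*$ implies that of $\Theta$. Finally, $A=N_{\{0\}}$ and $B=0$ give $T=\Id-\Theta$. Its powers converge and $\Theta$ is invertible, so $0\prec\Theta\prec2\Id$.
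\end{proof}

\section{Allowing more than two resolvent evaluations}\label{s:many}

One might hope to recover the missing $r-\mu$ dimensions by inner iterations. In this section,
\begin{equation}
\text{$X$, $Y$, and $W$ are finite-dimensional complex spaces, and all linear maps are complex-linear.}
\end{equation}
Dimensions, ranks, and multiplicities are counted over $\CC$. Monotonicity refers to the real part of the inner product, and $u^*$ is the conjugate transpose of $u$. A real splitting is covered whenever its instructions, applied componentwise, satisfy the hypotheses for $L\oplus L$ on $X^2$ and $Y^2$.

\begin{theorem}\label{t:many}
Suppose that a faithful splitting, with any number of resolvent evaluations, solves all pairs of maximally monotone operators.
\begin{enumerate}[(i),nosep]
\item If it uses one step size for $A$ and one for $B^{-1}$, then $\dim W\ge n+m-\mu$.
\item Whatever its step sizes are, $\dim W\ge n+m-r+\frac14(r-\mu)$.
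\end{enumerate}
\end{theorem}

The splittings of Proposition~\ref{p:upper} and Theorem~\ref{t:convex} are faithful, and they are complex-linear when $L$ is. Hence (i) is sharp, and (ii) separates monotone inclusions from convex optimization whenever $\mu<r$.

The difficulty is that the analogues of $\Phi$ and $\Lambda$ now depend on $A$ and $B$. We show that the relevant part of $\Lambda\Phi$ is nevertheless constant, and then evaluate it at a linear problem that need not be monotone. The word \emph{generic} refers to nonempty Zariski-open sets. We need two classical results.

\begin{fact}[Finsler \cite{Fin}]\label{f:finsler}
If $\bH$ and $\bQ$ are self-adjoint, and $u^*\bH u>0$ whenever $u\neq0$ and $u^*\bQ u=0$, then $\bH+t\bQ\succ0$ for some $t\in\RR$.
\end{fact}

\begin{fact}[{\cite[II.8.23 and II.6.3A]{Har}}]\label{f:hartogs}
Let $\cQ$ be an irreducible complex affine hypersurface whose singular set has codimension at least $2$ in $\cQ$. A rational function on $\cQ$ that is regular outside a closed set of codimension at least $2$ is the restriction of a polynomial.
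\end{fact}

The substitution $(x,y)=(\sqrt\sigma\tilde x,\sqrt\tau\tilde y)$ replaces $L$ by $\sqrt{\sigma\tau}L$ and divides the step sizes of the two operators by $\sigma$ and $\tau$, respectively. We may thus assume that the step size $1$ occurs for both operators.

\subsection{Running the splitting on linear relations}

To a matrix $J=\diag(J_1,J_2)$ on $\cX$ we attach the linear relations $A=J_1^{-1}-\Id$ and $B^{-1}=J_2^{-1}-\Id$. They are maximally monotone exactly when $\|2J-\Id\|\le1$, and we then call $J$ \emph{monotone}. Their resolvents with step size $\gamma$ are $J_i(J_i+\gamma(\Id-J_i))^{-1}$. We call $J$ \emph{admissible} if these inverses exist for the step sizes that the splitting uses. Every monotone $J$ is admissible. Put
\[
\bG:=\Id-\bL\quad\text{and}\quad\hA:=\bG-\bG J\bG.
\]
For $c=(c_1,c_2)\in\cX$, a vector $u$ is a saddle point for the shifted relations $A-c_1$ and $B^{-1}-c_2$ if and only if $u=J(\bG u+c)$, that is, $\hA(u+\bG^{-1}c)=c$.

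For admissible $J$, run the instructions on the shifted relations. Write the new state as $Tw+\Theta c$, and the output plus $\bG^{-1}c$ as $Rw+\Psi c$. The four matrices are rational in $J$, with no poles on the admissible set. We call an admissible $J$ \emph{good} if
\[
\mathcal B:=\begin{bmatrix}\Id-T&-\Theta\\R&\Psi\end{bmatrix}
\]
is invertible. This is a Zariski-open condition.

\begin{lemma}\label{l:inverse}
Every monotone $J$ is good. On the good set there are matrices $\Phi$ and $\Lambda$, rational in $J$ and without poles, such that
\begin{equation}\label{e:four}
(\Id-T)\Phi=\Theta\hA,\quad R\Phi+\Psi\hA=\Id,\quad
\Lambda(\Id-T)=\hA R,\quad\Lambda\Theta+\hA\Psi=\Id.
\end{equation}
The maps $u\mapsto\Phi u$ and $\ell\mapsto\ell\Lambda$ carry the right and left kernels of $\hA$ bijectively onto those of $\Id-T$.
\end{lemma}

\begin{proof}
Let $J$ be monotone and $\mathcal B(w,c)=(0,v)$. Then $w$ is a fixed point for the shifted problem, and so $c=\hA v$. If $v=0$, then $c=0$, and faithfulness gives $w=0$. Hence $\mathcal B$ is invertible, and
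\[
\mathcal B^{-1}=\begin{bmatrix}*&\Phi\\-\Lambda&\hA\end{bmatrix}
\]
for some $\Phi$ and $\Lambda$. The monotone set has interior points, so the lower right block equals $\hA$ for every good $J$. Multiplying $\mathcal B$ and $\mathcal B^{-1}$ in both orders gives \eqref{e:four}, which shows that the two maps are injections between the stated kernels. If $Tw=w$, then $\mathcal B(w,0)=(0,Rw)$, whence $w=\Phi Rw$ and $\hA Rw=0$. All four kernels therefore have the same dimension.
\end{proof}

For $u=(x,y)$ and a row vector $\ell=(\ell_1,\ell_2)$, the equations $\hA u=0$ and $\ell\hA=0$ read
\begin{equation}\label{e:interp}
J\bG u=u\quad\text{and}\quad\ell\bG J=\ell.
\end{equation}
They imply $\ell\bQ u=0$, because of the identities
\begin{equation}\label{e:compat}
(\ell\bG)_1x-\ell_1(\bG u)_1=\ell\bQ u=\ell_2(\bG u)_2-(\ell\bG)_2y.
\end{equation}
From $\bG u=(x-L^*y,\,y+Lx)$ and its analogue for $\ell$, we also see that, under \eqref{e:interp},
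\begin{equation}\label{e:zero}
\text{$\bQ u=0$ if a component of $\bG u$ vanishes, and $\ell\bQ=0$ if a component of $\ell\bG$ vanishes.}
\end{equation}

We next construct problems with kernel of dimension $d:=n+m-r$. In $\cX_0:=\ran L^*\times\ran L$, let $\fF$ be the finite family of the $r$-dimensional subspaces
\[
\cN_\sigma:=\{(x,y)\in\cX_0\mid x=\sigma L^*y\}
\quad\text{and}\quad
\cP_\tau:=\{(x,y)\in\cX_0\mid y=-\tau Lx\},
\]
where $\sigma$ and $\tau$ run through the step sizes used for $A$ and $B^{-1}$. Call a $d$-dimensional subspace $\cD\supseteq\ker\bQ$ \emph{admissible} if it meets every member of $\fF$ trivially. In that case, $(x,y)\mapsto x-\sigma L^*y$ and $(x,y)\mapsto y+\tau Lx$ map $\cD$ onto $X$ and $Y$, with kernels $\{0\}\times\ker L^*$ and $\ker L\times\{0\}$. Consequently
\[
J_1(x-L^*y):=x,\qquad J_2(y+Lx):=y\qquad\big((x,y)\in\cD\big)
\]
defines an admissible matrix $J(\cD)$, which depends rationally on $\cD$. The kernel of $\hA$ contains $\cD$, so its left kernel is contained in $\{v^*\mid v\in\cD'\}$, where $\cD':=(\bQ\cD)^\perp$. Since $\dim\cD'=d$, both inclusions are equalities.

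The form $\bQ$ is definite on every member of $\fF$. Hence every isotropic $\cD$, for instance $X\times\ker L^*$, is admissible. For such $\cD$ we have $\cD'=\cD$, and $2J(\cD)-\Id$ is an isometry, so that $J(\cD)$ is monotone. Lemma~\ref{l:inverse} gives $\dim W\ge d$. This proves Theorem~\ref{t:many} when $r=1$, and from now on we assume that $r\ge2$.

\subsection{A metric that does not depend on the problem}

\begin{proposition}\label{p:metric}
There is a positive definite Hermitian matrix $\bH$ such that $v^*\Lambda\Phi u=v^*\bH u$ whenever $J=J(\cD)$ is good, $u\in\cD$, and $v\in\cD'$.
\end{proposition}

\begin{proof}
Let $\cQ:=\{(u,\ell)\mid\ell\bQ u=0\}$. This is a quadric of rank $4r$, so it satisfies the hypotheses of Fact~\ref{f:hartogs}. For $(i,j)\in\{(1,1),(2,1),(1,2)\}$, let $\cQ_{ij}$ consist of the systems of $i$ vectors $u$ and $j$ row vectors $\ell$ such that
\begin{itemize}[nosep]
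\item $\bQ u\ne0$, $\ell\bQ\ne0$, and $\ell\bQ u=0$ for all of them;
\item in each of the two blocks, the components of the vectors $\bG u$ are linearly independent, as are those of the row vectors $\ell\bG$.
\end{itemize}
Each $\cQ_{ij}$ is open in a vector bundle over an open subset of a vector space, and hence irreducible. A matrix can be prescribed on independent vectors from the right and on independent row vectors from the left, provided that the prescriptions are compatible. By \eqref{e:compat}, the solutions $J$ of \eqref{e:interp} therefore form a bundle of affine spaces over $\cQ_{ij}$. Some fibre contains a good $J$: take $J(\cD)$ for $\cD=X\times\ker L^*$, with generic vectors of $\cD$ and conjugate transposes of generic vectors of $\cD$, and recall that $n,m\ge2$. Hence generic fibres contain good points. For good $J$ satisfying \eqref{e:interp}, put $g(J,u,\ell):=\ell\Lambda\Phi u$.

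\emph{Step 1: if $u$ is isotropic and $\bQ u\ne0$, then $g(\cdot,u,u^*)$ is a positive constant.}
The components $p_i$ of $\bG u$ and $p_i'$ of $\bG^*u$ satisfy $\|p_i\|=\|p_i'\|>0$; in particular, $(u,u^*)\in\cQ_{11}$. In terms of $N:=2J-\Id$, the fibre is given by $N_ip_i=p_i'$ and $N_i^*p_i'=p_i$. Thus $N_i$ is an arbitrary linear map from $p_i^\perp$ to $(p_i')^\perp$. Consider the nonempty open part of the fibre on which both of these maps have norm less than $1$. There $J$ is monotone.

If $\hA v=0$, then $\|N\bG v\|=\|\bG^*v\|=\|\bG v\|$, so $\bG v\in\CC p_1\times\CC p_2$. If $\ker\hA$ had dimension $2$, then \eqref{e:zero} would give $\bQ u=0$. Hence $\ker\hA=\CC u$. Since the powers of $T$ converge, Lemma~\ref{l:inverse} shows that $1$ is a simple eigenvalue of $T$, with right and left eigenvectors $\Phi u$ and $u^*\Lambda$.

Now add $t\Id$ to $A$ and to $B^{-1}$. This replaces $J$ by $J(\Id+tJ)^{-1}$, which is monotone for $\Real t\ge0$. Let $\zeta(t)$ be the holomorphic continuation of the eigenvalue $1$. By \eqref{e:four},
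\[
u^*\Lambda(\Id-T)\Phi u=u^*(\hA-\hA\Psi\hA)u.
\]
Differentiating at $t=0$ gives
\[
-\zeta'(0)\,g(J,u,u^*)=u^*\bG J^2\bG u=\|u\|^2.
\]
Because $|\zeta(t)|\le1$ for small $t$ with $\Real t\ge0$, the number $\zeta'(0)$ is real and nonpositive. Hence $g(J,u,u^*)>0$. A holomorphic function that is real on an open set is constant there, and by rationality the claim holds at all good points of the fibre.

\emph{Step 2: $g$ does not depend on $J$.}
The pairs $(u,u^*)$ constitute a real form of the space of all pairs $(u,\ell)$, on which $\ell\bQ u$ is real and indefinite. The pairs of Step~1 are therefore Zariski dense in $\cQ$. The quadruples $(J,J',u,\ell)$, with $J$ and $J'$ in the fibre over $(u,\ell)\in\cQ_{11}$, form an irreducible variety. On it, $g(J,u,\ell)-g(J',u,\ell)$ vanishes on a Zariski-dense set, and hence wherever it is defined. Using local sections of the bundle, we obtain a rational function $h$ on $\cQ$ such that $g(J,u,\ell)=h(u,\ell)$ whenever $(u,\ell)\in\cQ_{11}$ and $J$ is a good point of its fibre.

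\emph{Step 3: $h$ is bilinear.}
For generic $(u_1,u_2,\ell)\in\cQ_{21}$, a single good $J$ satisfies \eqref{e:interp} for both $u_1$ and $u_2$. Thus $h(\cdot,\ell)$ is linear on their span. It follows that $h$ is linear in $u$ on the hyperplane $\ker(\ell\bQ)$, with coefficients rational in $\ell$. So there is a nonzero polynomial $\alpha$ such that $h$ is regular where $\alpha(\ell)\ne0$. Using $\cQ_{12}$, we likewise find a nonzero polynomial $\beta$ such that $h$ is regular where $\beta(u)\ne0$.

Each component of $\{\beta(u)=\alpha(\ell)=0\}$ is a product of two hypersurfaces, each of which spans a subspace of codimension at most $1$. Since $\rank\bQ=2r>2$, the form $\ell\bQ u$ does not vanish identically on such a product. Hence $h$ is regular outside a set of codimension at least $2$ in $\cQ$, and it is polynomial by Fact~\ref{f:hartogs}. Being homogeneous of degree one in each argument, it has the form $h(u,\ell)=\ell\bH u$.

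If $J(\cD)$ is good, then \eqref{e:zero} shows that $(u,v^*)\in\cQ_{11}$ for generic $(u,v)\in\cD\times\cD'$. This gives the identity in the statement.

\emph{Step 4: $\bH$ can be chosen positive definite.}
By Step~1, $\ell(\bH-\bH^*)u$ vanishes on a Zariski-dense subset of $\cQ$, and hence on $\cQ$. We may thus replace $\bH$ by its Hermitian part. By continuity, $u^*\bH u\ge0$ for all isotropic $u$. Every isotropic vector lies in an isotropic subspace $\cD\supseteq\ker\bQ$ of dimension $d$. For $J(\cD)$, the powers of $T$ converge, so the eigenvalue $1$ is semisimple and the pairing between its left and right eigenspaces is nondegenerate. By Lemma~\ref{l:inverse}, $\bH$ is nondegenerate on $\cD$, and hence positive definite there. Finally, apply Fact~\ref{f:finsler}; adding a multiple of $\bQ$ to $\bH$ does not change $h$.
\end{proof}

\subsection{Counting dimensions}

Diagonalizing $\bH$ and $\bQ$ simultaneously, we find $\bH$-orthogonal vectors $e_1,\dots,e_{2r}$ that span a complement of $\ker\bQ$ and satisfy $\bH e_i=\lambda_i\bQ e_i$ with real $\lambda_i\ne0$. Write $\bar u:=P_{\cX_0}u$. The vectors $\bar e_i$ form a $\bQ$-orthogonal basis of $\cX_0$. Define $\Delta$ on $\cX_0$ by $\Delta\bar e_i:=\lambda_i\bar e_i$. Then $\Delta$ is self-adjoint for the form $\bQ$, and
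\begin{equation}\label{e:Delta}
\bH u=\bQ\Delta\bar u\qquad\text{for }u\in\operatorname{span}\{e_1,\dots,e_{2r}\}.
\end{equation}
For a subspace $V$ of $\cX_0$, let $V^\circ$ be its $\bQ$-orthogonal complement in $\cX_0$, and put
\[
\nu(V):=\dim\{u\in V\mid\Delta u\in V\}.
\]
The spaces $\cN_\sigma^\circ$ and $\cP_\tau^\circ$ are given by $x=-\sigma L^*y$ and $y=\tau Lx$, respectively. It follows that
\begin{equation}\label{e:mu}
\dim(\cN^\circ\cap\cN')\le\mu\qquad\text{for all }\cN,\cN'\in\fF.
\end{equation}

\begin{lemma}\label{l:V}
The members of $\fF$ have a common complement $V$ in $\cX_0$ with $\nu(V)\ge(r-\mu)/4$. If $\fF$ has two members, then we can achieve $\nu(V)\ge r-\mu$.
\end{lemma}

\begin{proof}
A subspace that meets all members of $\fF$ trivially extends to a common complement, and extending it does not decrease $\nu$. So it suffices to find such a subspace.

First let $\fF=\{\cN,\cN'\}$. In the basis $(\bar e_i)$, the form $\bQ$ has a diagonal matrix $q$, and $\cN$ and $\cN'$ are the kernels of $r\times2r$ matrices $\pi$ and $\pi'$. The range of $q^{-1}\pi^*$ is $\cN^\circ$. By \eqref{e:mu}, $\pi'q^{-1}\pi^*$ has a nonzero minor of order $r-\mu$. The Cauchy-Binet formula gives a set of $r-\mu$ indices for which the columns of $\pi$ are independent and those of $\pi'$ are independent as well. The corresponding $\bar e_i$ span a $\Delta$-invariant subspace that meets $\cN$ and $\cN'$ trivially.

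In general, let $V$ be maximal among the subspaces that meet all members of $\fF$ trivially and satisfy $\nu(V)\ge\frac12\dim V$. Put $j:=\dim V$, and suppose that $2j<r-\mu$. Then $r-j\ge2$. If for each $\cN\in\fF$ there were some $u$ with $u$ and $\Delta u$ independent modulo $\cN+V$, then a generic $u$ would work for all $\cN$. We could add $u$ and $\Delta u$ to $V$, contrary to maximality.

So for some $\cN$, the quotient map $\pi$ modulo $\cN+V$ makes $\pi u$ and $\pi\Delta u$ dependent for all $u$. Since $\rank\pi\ge2$, this forces $\pi\Delta=\lambda\pi$ for a scalar $\lambda$. By self-adjointness, the nonzero vectors of $V_1:=(\cN+V)^\circ\subseteq\cN^\circ$ are eigenvectors of $\Delta$. An inclusion $V_1\subseteq\cN'+V$ with $\cN'\in\fF$ would give $\dim(V_1\cap\cN')\ge r-2j>\mu$, which contradicts \eqref{e:mu}. Hence some eigenvector lies outside all the spaces $\cN'+V$, and adding it to $V$ again contradicts maximality. Thus $\nu(V)\ge j/2\ge(r-\mu)/4$.
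\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:many}]
Take $V$ from Lemma~\ref{l:V}. The subspace $\cD_*:=V\oplus\ker\bQ$ is admissible. If $u$ is as in \eqref{e:Delta} and $\bar u,\Delta\bar u\in V$, then $u\in\cD_*$ and $\bH u\in\bQ\cD_*=(\cD_*')^\perp$. Therefore
\begin{equation}\label{e:rankup}
\rank\big(P_{\cD_*'}\bH|_{\cD_*}\big)\le d-\nu(V).
\end{equation}

The matrix $J(\cD_*)$ need not be good. However, the admissible $\cD$ for which $J(\cD)$ is good form a nonempty Zariski-open subset of a Grassmannian, so they accumulate at $\cD_*$. For such $\cD$, \eqref{e:four} gives $R\Phi u=u$ on $\cD$ and $v^*\Lambda\Theta=v^*$ on $\cD'$. Hence $\Phi\cD$ and $\Theta\cD'$ are $d$-dimensional subspaces of $W$. On a subspace of $\cD$ of dimension at least $2d-\dim W$, we can therefore write $\Phi u=\Theta v$ with $v\in\cD'$. By Proposition~\ref{p:metric},
\[
u=R\Theta v\quad\text{and}\quad v^*\bH u=v^*\Lambda\Theta v=\|v\|^2,
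\qquad\text{so that}\qquad
\|u\|\le\|R\Theta\|\,\|P_{\cD'}\bH u\|.
\]
The norm $\|R\Theta\|$ stays bounded as $\cD\to\cD_*$, because $J(\cD_*)$ is admissible. Passing to a limit of these subspaces, we find that the rank in \eqref{e:rankup} is at least $2d-\dim W$. Thus $\dim W\ge d+\nu(V)$, and both assertions follow from Lemma~\ref{l:V}.
\end{proof}

\begin{remark}
We do not know whether the factor $\frac14$ in Theorem~\ref{t:many}(ii) can be replaced by $1$, or whether faithfulness and complex scalars can be dispensed with. For frugal splittings, Theorem~\ref{t:main} needs neither assumption.
\end{remark}

\end{document}
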